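\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\ov}{\overline}
\newcommand{\cZ}{\mathcal{Z}}

\title[Exact causal inference from case series]{Exact Causal Inference from Self-controlled Case Series with Dependent Events, Event-dependent Treatment and Heterogeneous Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The self-controlled case series ($SCCS$) design studies a treatment using only individuals who had the outcome. Per\'enyi, Piccininni and Stensrud showed that the design identifies the rate ratio of a target trial in a rare-event limit, provided that events are independent, events do not affect later treatment, rates are stationary and the effect is homogeneous. We identify the same estimand exactly, on a finite time grid, in a larger model where all four conditions may fail together. Treatment may respond to earlier events and to unmeasured characteristics in an unknown way. Time and earlier events may change the event rate through an unknown multiplier shared by all individuals. Effects may vary arbitrarily if everyone has enough exposed and unexposed time. The key is that a dose fixes exposure in advance. This makes the inverse multiplier the solution of a linear system, which is unique up to scale under a connectivity condition that can be checked from the cases. We give explicit, asymptotically normal estimators, and counterexamples that mark the limits of the result.
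\end{abstract}

\maketitle

\section{Introduction}

Adverse events often influence what happens next. A child who has had one convulsion may be more likely to have another soon afterwards, and her next vaccine dose may be postponed because of it. The vaccine may also affect some children more than others. Each of these features conflicts with the usual model for the self-controlled case series ($SCCS$) design \citep{farrington1995}, which compares exposed and unexposed time within individuals who had an event.

\citet{pps} gave this design a causal foundation. Their main result, Proposition 1, identifies the cumulative rate ratio of a target trial from cases alone. It is a limit statement, for time grids so fine that each event probability tends to zero. It requires independent events, no feedback from events to treatment, constant rates within covariate strata, and a common rate ratio among individuals who are not immune. For some violations of these conditions they provide tests of the null hypothesis, but the size of the effect is left open.

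Earlier work relaxes some of the conditions. With a common rate ratio and no feedback, the conditional Poisson estimator needs only a correct mean \citep{wooldridge1999}. \citet{hocine2010} and \citet{simpson2013} model dependence between events parametrically, again without feedback. \citet{farrington2009} allow feedback for rare, non-recurrent events. In panel data, quasi-differencing handles feedback when there is one multiplicative individual effect and the coefficients are common \citep{chamberlain1992,wooldridge1997,alsadoon2017}.

Heterogeneous effects make feedback much harder to handle. \citet{cfhn2013} identify average effects among individuals who switch treatment when there is no feedback, and give bounds in dynamic models. \citet{chamberlain2022} shows that average effects can fail to be identified under feedback even when the whole cohort is observed. \citet{bonhomme2025} reviews the weighted averages and bounds that remain available. \citet{bdg2025} characterize the moment conditions that are robust to both feedback and heterogeneity. Whether such conditions identify a given estimand has to be settled model by model.

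In this work, we show that a case series identifies the cumulative rate ratio when dependence between events, feedback, time trends and effect heterogeneity are present together (Proposition \ref{PROP: main}). No limit is taken and no rank condition is assumed. The hypotheses of \citet{pps} are a special case of ours (Remark \ref{REM: pps}). To our knowledge, no earlier result for case series covers even the first two features jointly with heterogeneous effects.

The argument uses a feature of the design that is absent from Chamberlain's example. If the risk window lasts at least two days, then a person vaccinated today is exposed tomorrow, whatever happens in between. Such pairs of days reveal how time and earlier events change the rate, free of feedback and of the individual's own treatment effect. Once these changes are divided out, the observed outcomes can be substituted into the formula for the expected number of events in the trial. With a window of one day the conclusion is false (Proposition \ref{PROP: limits}).

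\section{The target trial}\label{SEC: target}

We use the target trial of \citet{pps}. Let $A_k\in\{0,1\}$ record vaccination on day $k$, and let $Y_k\in\{0,1,2,\dots\}$ count the events on that day. Overbars denote histories, superscripts denote potential outcomes, and $A_k=Y_k=0$ for $k\le0$. A dose acts during a window of known length $m\geq1$, so the exposure on day $k$ is
$$
V_k=\I(A_{k-m+1}+\dots+A_k>0).
$$

The trial lasts $m$ days. Arm $1$ receives a single dose on day $1$ and arm $0$ receives none. Thus, arm $v$ has exposure $v$ throughout. Write $Y_k^{(v)}$ for the potential outcome in arm $v$.

\begin{definition}[Cumulative rate ratio]
$$
CRR_m:=\frac{\sum_{k=1}^m E[Y_k^{(1)}]}{\sum_{k=1}^m E[Y_k^{(0)}]}.
$$
\end{definition}

All potential outcomes are taken to have finite means, and the denominator is taken to be positive. The $CRR_m$ is a total effect: if the vaccine causes an event that triggers a second one, both are counted. When events are dependent, it can therefore differ from the instantaneous rate ratio, even if the latter is the same for everyone.

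\section{Data generation}\label{SEC: data}

A cohort of i.i.d. individuals is followed for $t\geq\max(m,2)$ days, without death or loss to follow-up. Each individual has unmeasured time-fixed characteristics $U$, of any dimension. The measured discrete covariates $\ov L_t$ divide the follow-up into strata, such as age groups or seasons. We assume consistency: $\ov Y_k=\ov Y_k^{\ov a_k}$ when $\ov A_k=\ov a_k$.

Let $S_t=\sum_{k=1}^tY_k$. We observe $(\ov L_t,\ov A_t,\ov Y_t)$ only when $S_t>0$, and the probability $p=P(S_t>0)>0$ is unknown. Write $E_c$ for expectation among the cases. For any integrable statistic $f$ that is zero for non-cases,
\begin{equation}\label{EQ: cases}
E[f]=p\,E_c[f].
\end{equation}

The investigator chooses a \emph{state}
$$
Z_k=z_k(\ov L_t,\ov Y_{k-1}),
$$
where $z_1,\dots,z_t$ are known functions whose possible values form a finite set $\cZ$. Examples are the day $k$, the last $d$ outcomes, the number of previous events, and combinations of these. Let $Z_k^{\ov a_k}=z_k(\ov L_t,\ov Y_{k-1}^{\ov a_k})$.

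\begin{assumption}[Proportional rates]\label{ASS: rates}
There are unknown functions $\gamma:\cZ\to(0,\infty)$ and $\mu_0,\mu_1\geq0$ for which one of the following two models holds. Each model applies to all $k\le t$ and all $\ov a_k$, with $v$ the exposure on day $k$ under $\ov a_k$.
\begin{enumerate}[label=(\alph*)]
\item Marginal model: the state does not involve the outcomes, and
$$E[Y_k^{\ov a_k}\mid U,L_k,Z_k]=\gamma(Z_k)\,\mu_v(U,L_k).$$
\item Dynamic model: the outcomes are binary, and
$$E[Y_k^{\ov a_k}\mid U,\ov L_t,\ov Y_{k-1}^{\ov a_k}]=\gamma(Z_k^{\ov a_k})\,\mu_v(U,L_k).$$
\end{enumerate}
\end{assumption}

Assumption \ref{ASS: rates} imposes no relation between $\mu_0$ and $\mu_1$. The vaccine may harm some individuals and protect others. The substantive restriction is that the multiplier $\gamma$ is shared. If $\cZ$ has one element, model (a) is stationarity of the mean potential outcomes.

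Define the history
$$
H_k=\begin{cases}(\ov L_t,\ov A_k)&\text{in model (a)},\\ (\ov L_t,\ov A_k,\ov Y_{k-1})&\text{in model (b)}.\end{cases}
$$
In both models $V_k$, $L_k$ and $Z_k$ are functions of $H_k$, and $H_k$ is a function of $H_{k+1}$.

\begin{assumption}[Sequential mean exchangeability]\label{ASS: exch}
For all $k\le t$ and $\ov a_k$, on the event $\ov A_k=\ov a_k$, the conditional mean $E[Y_k^{\ov a_k}\mid U,H_k]$ equals the conditional mean in Assumption \ref{ASS: rates}.
\end{assumption}

Because $H_k$ contains all of $\ov L_t$, the strata are treated as external to the events, as they are by \citet{pps}. However, $H_k$ contains no future treatments, so feedback is allowed. In model (b), Assumption \ref{ASS: exch} holds whenever each $A_k$ is determined, by any rule, from $U$, $\ov L_t$, earlier treatments, earlier events and independent noise. Model (a) covers arbitrary serial dependence when there is no feedback, and arbitrary feedback when the daily outcome disturbances are independent.

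Together with consistency, the two assumptions give
\begin{equation}\label{EQ: obs}
E[Y_k\mid U,H_k]=\gamma(Z_k)\,\mu_{V_k}(U,L_k),\qquad k=1,\dots,t.
\end{equation}

\section{Identification}\label{SEC: ident}

We identify first the multiplier, then weighted instantaneous rate ratios, and finally the $CRR_m$. The proofs are in Appendix \ref{APP: proofs}.

\subsection{The multiplier}

Call day $k<t$ \emph{locked} if a dose already given covers both day $k$ and day $k+1$, and the two days lie in the same stratum. The indicator of this is
$$
D_k=\I\big(L_{k+1}=L_k\text{ and }A_j=1\text{ for some }j\text{ with }k-m+2\le j\le k\big).
$$
We use only two properties of $D_k$. It is a function of $H_k$, and $D_k=1$ implies $(V_{k+1},L_{k+1})=(V_k,L_k)$. For $z,z'\in\cZ$, define
\begin{align*}
N(z)&=E_c\Big[\sum_{k<t}D_k\,\I(Z_k=z)\,Y_k\Big],\\
N(z,z')&=E_c\Big[\sum_{k<t}D_k\,\I(Z_k=z,\,Z_{k+1}=z')\,Y_{k+1}\Big].
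\end{align*}
Draw an arrow from $z$ to $z'$ if $N(z,z')>0$.

\begin{assumption}[Connected windows]\label{ASS: conn}
There is a state $z^*$ that can be reached from every other state by following arrows.
\end{assumption}

This is a condition on the distribution of the cases alone. It is vacuous if $\cZ$ has one element. If $Z_k=k$, it holds when $1\to2\to\dots\to t$. If $Z_k=Y_{k-1}$, it holds as soon as some cases have events on a locked day that follows an event-free day, and again on the next day. Corollary \ref{COR: dose} gives a much richer example.

\begin{lemma}\label{LEM: gamma}
Under Assumptions \ref{ASS: rates} and \ref{ASS: exch}, the function $b=1/\gamma$ solves
\begin{equation}\label{EQ: system}
N(z)\,b(z)=\sum_{z'\in\cZ}N(z,z')\,b(z'),\qquad z\in\cZ.
\end{equation}
The positive solution is unique up to scale if and only if Assumption \ref{ASS: conn} holds. In that case, the equations for $z\ne z^*$, together with $b(z^*)=1$, form a nonsingular linear system.
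\end{lemma}

Equation \eqref{EQ: system} applies the quasi-differencing of \citet{chamberlain1992} and \citet{wooldridge1997} to locked days, where the individual's treatment effect cancels. Selecting all days that turn out to have $V_{k+1}=V_k$ would not work, because under feedback that selection depends on $Y_k$. Uniqueness comes from the nonnegativity of the coefficients, in the spirit of the Perron--Frobenius arguments of \citet{christensen2015}.

From now on we set $\gamma(z^*)=1$, absorbing a constant into $\mu_0$ and $\mu_1$. The \emph{adjusted outcomes}
$$
\widetilde Y_k=Y_k/\gamma(Z_k)
$$
can then be computed, and $E[\widetilde Y_k\mid U,H_k]=\mu_{V_k}(U,L_k)$.

\subsection{Weighted rate ratios}

Let $T_{vl}$ be the number of days that an individual spends in stratum $l$ with exposure $v$, and let $n_l=T_{0l}+T_{1l}$. Conventional within-person contrasts weight an event using these totals, which under feedback depend on the event itself. We replace such weights by ones that use only the exposures up to the event.

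For each stratum with $n_l>0$, let $k_1<\dots<k_{n_l}$ be its days. Choose a nonnegative function $c_l$ on $\{0,1\}^{n_l}$ that is zero on the two constant sequences. These functions may depend on $\ov L_t$, and are uniformly bounded. Put $C_l=c_l(V_{k_1},\dots,V_{k_{n_l}})$. For a day $k=k_i$ with $V_k=v$, define
\begin{equation}\label{EQ: weights}
\begin{aligned}
w_k={}&c_l(V_{k_1},\dots,V_{k_i},1-v,\dots,1-v)\\
&-c_l(V_{k_1},\dots,V_{k_{i-1}},1-v,\dots,1-v).
\end{aligned}
\end{equation}
Finally, let
$$
G_v=\sum_{k=1}^t\I(V_k=v)\,w_k\,\widetilde Y_k.
$$

\begin{lemma}\label{LEM: weights}
Under Assumptions \ref{ASS: rates}--\ref{ASS: conn},
$$
p\,E_c[G_v]=E\Big[\sum_l C_l\,\mu_v(U,l)\Big],\qquad v=0,1.
$$
\end{lemma}

Thus $E_c[G_1]/E_c[G_0]$ compares exposed and unexposed rates in one and the same weighted population, under any feedback. For known $\gamma$, this is an explicit instance of the identified weighted averages discussed by \citet{bonhomme2025}.

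In the rest of the paper we take $C_l=T_{0l}T_{1l}/n_l$, the Mantel--Haenszel weight. If day $k$ is the individual's $s$-th day with exposure $V_k$ in stratum $l$, then \eqref{EQ: weights} becomes
\begin{equation}\label{EQ: mh}
w_k=\frac{s(n_l-s)-(s-1)(n_l-s+1)}{n_l}=\frac{n_l+1-2s}{n_l}.
\end{equation}

\subsection{The cumulative rate ratio}

To reach the whole trial population, we must either observe everyone under both exposures or extrapolate. For $j\le m$, let $r_j=1$ in model (a), and let $r_j=|\{i\le j:L_i=L_j\}|$ in model (b).

\begin{assumption}[Positivity or homogeneity]\label{ASS: either}
One of the following holds.
\begin{enumerate}[label=(\roman*)]
\item With probability one, $T_{vL_j}\geq r_j$ for $v=0,1$ and $j=1,\dots,m$.
\item There is a constant $\rho\geq0$ with $\mu_1=\rho\mu_0$. Moreover, with positive probability, $T_{0l}T_{1l}\,\mu_0(U,l)>0$ for some $l$.
\end{enumerate}
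\end{assumption}

With a single stratum, (i) asks for one day of each exposure in model (a), and for $m$ days of each exposure in model (b). The days need not be consecutive, and their timing may depend on events. Under (ii), an event may rule out all later vaccination.

The expected number of events in the trial is a polynomial in the individual's rates. In model (a), define
$$
F(x_1,\dots,x_m)=\sum_{j=1}^m\gamma(Z_j)\,x_j.
$$
In model (b), write $\gamma_j(y)=\gamma\{z_j(\ov L_t,\ov y_{j-1})\}$, and define
\begin{equation}\label{EQ: F}
F(x_1,\dots,x_m)=\sum_{y\in\{0,1\}^m}\varphi(y)\prod_{j=1}^m\{\gamma_j(y)x_j\}^{y_j}\{1-\gamma_j(y)x_j\}^{1-y_j},
\end{equation}
where $\varphi(y)=y_1+\dots+y_m$. In both models the coefficients of $F$ depend only on $\gamma$ and $\ov L_t$, and $F$ is affine in each argument separately.

We substitute adjusted outcomes for the unknown rates. Under Assumption \ref{ASS: either} (i), let $\tau_j^v$ be the individual's $r_j$-th day with exposure $v$ in stratum $L_j$. Define $\xi^v=(\xi_1^v,\dots,\xi_m^v)$ by
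$$
\xi_j^v=\begin{cases}\widetilde Y_{\tau_j^v}&\text{under Assumption \ref{ASS: either} (i)},\\[1mm]
\rho^{\,v-V_j}\,\widetilde Y_j&\text{under Assumption \ref{ASS: either} (ii) with }\rho>0.\end{cases}
$$

\begin{proposition}[Exact identification]\label{PROP: main}
Under Assumptions \ref{ASS: rates}--\ref{ASS: either}, the $CRR_m$ is identified from the distribution of the cases. Specifically, $\gamma$ is given by Lemma \ref{LEM: gamma}. Under Assumption \ref{ASS: either} (ii), $\rho=E_c[G_1]/E_c[G_0]$, and $CRR_m=0$ if $\rho=0$. In all other cases,
\begin{equation}\label{EQ: main}
CRR_m=\frac{E_c[F(\xi^1)]}{E_c[F(\xi^0)]}.
\end{equation}
Moreover, in model (b), if \eqref{EQ: F} is formed with any function $\varphi$ such that $\varphi(0,\dots,0)=0$, then $E[\varphi(\ov Y_m^{(v)})]=p\,E_c[F(\xi^v)]$.
\end{proposition}

The last statement identifies other trial contrasts, such as the ratio of the risks of at least one event. Using the first day with a given exposure is a device of \citet{cfhn2013}. Estimating a polynomial by products of distinct observations is classical for independent samples \citep{halmos1946}. Here the observations are dependent and their days are chosen adaptively, and a martingale argument takes the place of independence.

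\begin{remark}\label{REM: pps}
The hypotheses of Proposition 1 of \citet{pps} imply Assumptions \ref{ASS: rates}--\ref{ASS: either}. Their stationarity assumption gives model (a) with a single state, so Assumption \ref{ASS: conn} is vacuous. The first display in the proof of their Proposition S1 shows that
$$E[Y_k\mid U,\ov A_t,\ov L_t]=\mu_{V_k}(U,L_k),$$
and averaging over $A_{k+1},\dots,A_t$ gives Assumption \ref{ASS: exch}. Their semi-invariance assumption gives $\mu_1=\rho\mu_0$, both sides being zero among the immune. Their positivity assumption, for non-immune strata of positive probability, completes Assumption \ref{ASS: either} (ii). In their setting, therefore, $CRR_m=E_c[G_1]/E_c[G_0]$ for every finite $t$.
\end{remark}

The following special case shows how far the model extends beyond that setting.

\begin{corollary}[One dose, given by a deadline]\label{COR: dose}
Let $m\geq2$, $t\geq2m$ and $0\le d\le t-2$. Suppose that Assumptions \ref{ASS: rates} (b) and \ref{ASS: exch} hold with one stratum and
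$$
Z_k=\big(\min(k,t-1),\,Y_{k-d},\dots,Y_{k-1}\big).
$$
Suppose that everyone receives exactly one dose, on one of the days $1,\dots,t-m+1$, and that each combination of such a day and an outcome sequence has positive probability. Then the $CRR_m$ is identified from the cases.
\end{corollary}

Here the effect may vary arbitrarily between individuals, and the day of vaccination may depend on $U$ and on all earlier events. With $d=t-2$, the multiplier on days $1,\dots,t-1$ is an arbitrary function of the day and the entire event history. Its form is restricted only in that day $t$ applies the function of day $t-1$ to the most recent outcomes.

\subsection{Limits of identification}

Assumption \ref{ASS: either} cannot simply be deleted, since $\mu_1$ could then be changed freely among individuals who are never vaccinated. The next result concerns the window length, the number of days required, and the shared multiplier.

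\begin{proposition}\label{PROP: limits}
In each of the following settings there are two cohorts, with one stratum, that have different values of the $CRR_m$ and the same distribution of $(\ov A_t,\ov Y_t)$, non-cases included.
\begin{enumerate}[label=(\roman*)]
\item Let $m=1$, $t\geq3$ and $Z_k=\I(k=1)$. Assumptions \ref{ASS: rates}, \ref{ASS: exch} and \ref{ASS: either} (i) hold, and every non-constant treatment sequence has positive probability. The two values of the $CRR_1$ are $7/8$ and $11/10$.
\item Let $m\geq2$ and $Z_k=Y_{k-1}$, with $\gamma(1)/\gamma(0)=\kappa\ne1$ known. Assumptions \ref{ASS: rates} (b), \ref{ASS: exch} and \ref{ASS: conn} hold, and everyone has $m$ exposed days but only $m-1$ unexposed days.
\item Let $m=2$ and $Z_k=Y_{k-1}$. Assumptions \ref{ASS: rates} (b), \ref{ASS: exch}, \ref{ASS: conn} and \ref{ASS: either} (i) hold, except that $\gamma(1)$ may depend on $U$.
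\end{enumerate}
\end{proposition}

Part (i) is an analogue for binary outcomes of the example of \citet{chamberlain2022}. Without locked days, a single unknown time effect can hide the direction of the treatment effect, however long the follow-up.

\section{Estimation}\label{SEC: est}

Given $n$ i.i.d. cases, replace each $E_c$ by a sample mean and proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item Solve \eqref{EQ: system} for $z\neq z^*$ with $b(z^*)=1$, and set $\widehat\gamma=1/\widehat b$.
\item Under Assumption \ref{ASS: either} (ii), estimate $\rho$ by the ratio of the sample means of $G_1$ and $G_0$, computed with $\widehat\gamma$.
\item Evaluate \eqref{EQ: main} with these estimates to obtain $\widehat{CRR}_m$.
\end{enumerate}
No model is fitted for treatment or for the distribution of $U$.

\begin{proposition}\label{PROP: est}
Suppose that Assumptions \ref{ASS: rates}--\ref{ASS: either} hold, with $\rho>0$ under Assumption \ref{ASS: either} (ii), and that $E_c[S_t^2]<\infty$. Let $n\to\infty$ with $t$ fixed. Then $\widehat{CRR}_m$ is well defined with probability tending to one, and $\sqrt n\,(\widehat{CRR}_m-CRR_m)$ converges in distribution to a centred normal law. The delta-method variance estimator is consistent.
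\end{proposition}

With a single state and a homogeneous effect, step 2 already estimates $CRR_m=\rho$. The estimator is the weighted number of exposed events divided by the weighted number of unexposed events, with the weights \eqref{EQ: mh}. Since $|w_k|\le1$, its asymptotic variance satisfies
$$
\frac{E_c[(G_1-\rho G_0)^2]}{(E_c[G_0])^2}\le\frac{\max(1,\rho^2)\,E_c[S_t^2]}{(E_c[G_0])^2}
$$
on every time grid, however fine.

\section{Testing}\label{SEC: test}

The two tests of \citet{pps} assume that events do not affect later treatment. Lemma \ref{LEM: weights} gives a test that allows this and does not need Assumption \ref{ASS: either}. Under Assumption \ref{ASS: rates}, the sharp null hypothesis of no treatment effect implies
\begin{equation}\label{EQ: null}
\mu_1(U,L_k)=\mu_0(U,L_k)\quad\text{almost surely, for all }k\le t.
\end{equation}
Let $\widehat\Delta$ be the sample mean of $G_1-G_0$, computed with $\widehat\gamma$. Let $\widehat\sigma^2$ be the delta-method estimate of the asymptotic variance of $\sqrt n\,\widehat\Delta$, accounting for the estimation of $\gamma$.

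\begin{proposition}\label{PROP: test}
Suppose that Assumptions \ref{ASS: rates}--\ref{ASS: conn} and \eqref{EQ: null} hold, that $E_c[S_t^2]<\infty$, and that this asymptotic variance is positive. Then $\sqrt n\,\widehat\Delta/\widehat\sigma$ converges in distribution to $N(0,1)$.
\end{proposition}

\section{Numerical example}

Take $m=2$, $t=4$, one stratum and $Z_k=Y_{k-1}$. The vaccine has no effect. The daily risk is $0.5$ after a day with an event and $0.1$ otherwise. The dose is due on day $2$, and is postponed to day $3$ if $Y_1=1$.

Everyone has two exposed and two unexposed days, so the standard $SCCS$ estimator is the ratio of exposed to unexposed events. The risks on days $2,3,4$ are $(0.1,0.14,0.156)$ given $Y_1=0$, and $(0.5,0.3,0.22)$ given $Y_1=1$. The estimator therefore converges to
$$
\frac{0.9\,(0.1+0.14)+0.1\,(0.3+0.22)}{0.9\,(0+0.156)+0.1\,(1+0.5)}=\frac{0.268}{0.2904}\approx0.92,
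$$
which wrongly suggests protection.

The only locked day is the day of vaccination, and it has state $1$ with probability $0.05$. With $z^*=0$, equation \eqref{EQ: system} at $z=1$, multiplied by $p$, reads
$$
0.025\,b(1)=0.0025+0.0125\,b(1).
$$
Hence $\gamma(1)=5$, and $F(x_1,x_2)=x_1+x_2+4x_1x_2$. In both arms, $\xi_1^v$ and $\xi_2^v$ have cohort mean $0.1$ and their product has cohort mean $0.01$. Thus \eqref{EQ: main} equals $0.24/0.24=1$, the correct value.

\section{Discussion}

A case series identifies the effect in the target trial under much weaker conditions than those that justify its standard analysis. Neither a rare-event limit nor the absence of feedback is required. Independence and stationarity can be replaced by a shared multiplier that is learned inside the risk windows, and homogeneity can be exchanged for positivity.

Several restrictions remain. The window length must be known, time-varying confounding must act through the measured strata and states, and death is not covered. We also make no claim of efficiency. The estimator can be imprecise if $\cZ$ is large, or if some arrows are supported by few cases, as will happen when recurrences within a window are uncommon. Finding the most precise estimator in this model is a question we leave open.

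\appendix

\section{Proofs}\label{APP: proofs}

The potential outcomes have finite means and $\min_z\gamma(z)>0$, so each $\mu_v(U,L_k)$ is integrable. In model (b) it is bounded by $1/\min_z\gamma(z)$. This justifies all the expectations below.

\subsection{Proof of Lemma \ref{LEM: gamma}}

\begin{proof}
Fix $z$ and $k<t$, and put $I_k=D_k\,\I(Z_k=z)$. This is a function of $H_k$, and hence of $H_{k+1}$. When $I_k=1$, the exposure and the stratum are the same on days $k$ and $k+1$. Applying \eqref{EQ: obs} on each of these days gives
\begin{align*}
E\Big[I_k\frac{Y_k}{\gamma(Z_k)}\Big]&=E[I_k\,\mu_{V_k}(U,L_k)]\\
&=E[I_k\,\mu_{V_{k+1}}(U,L_{k+1})]=E\Big[I_k\frac{Y_{k+1}}{\gamma(Z_{k+1})}\Big].
\end{align*}
The first and last integrands are zero for non-cases. Summing over $k$ and using \eqref{EQ: cases} shows that $1/\gamma$ solves \eqref{EQ: system}.

In particular, if $N(z)=0$, then $N(z,z')=0$ for all $z'$, and the equation at $z$ is void. For such $z$, set $Q(z,z')=\I(z'=z)$. For all other $z$, set
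$$
Q(z,z')=\frac{\gamma(z)\,N(z,z')}{\gamma(z')\,N(z)}.
$$
Because $1/\gamma$ solves \eqref{EQ: system}, $Q$ is a stochastic matrix. For $z\ne z'$, we have $Q(z,z')>0$ exactly when there is an arrow from $z$ to $z'$. A function $b$ satisfies the equation at $z$ if and only if $h=\gamma b$ satisfies $h(z)=(Qh)(z)$.

Suppose that Assumption \ref{ASS: conn} holds and that $h(z)=(Qh)(z)$ for every $z\neq z^*$. If $h$ attains its maximum at some $z\ne z^*$, it also attains it at every $z'$ with $Q(z,z')>0$, since $h(z)$ is a weighted average of those values. Following a path to $z^*$ gives $\max h=h(z^*)$. In the same way, $\min h=h(z^*)$. Hence $h$ is constant and $b$ is a multiple of $1/\gamma$. After adding the equation $b(z^*)=1$, we have a square linear system with exactly one solution, so it is nonsingular.

Conversely, every state of a finite Markov chain leads to a closed communicating class. If $Q$ had only one such class, any of its states could serve as $z^*$. Thus, if Assumption \ref{ASS: conn} fails, there are at least two. Let $h(z)$ be the probability that the chain started at $z$ ends in the first class. Then $h=Qh$, with $h=1$ on the first class and $h=0$ on the second. Therefore $(1+h)/\gamma$ is a positive solution of \eqref{EQ: system} that is not a multiple of $1/\gamma$.
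\end{proof}

\subsection{Proof of Lemma \ref{LEM: weights}}

\begin{proof}
Fix $v$ and a stratum $l$. For $i=0,\dots,n_l$, let
$$
B_i=c_l(V_{k_1},\dots,V_{k_i},1-v,\dots,1-v).
$$
Then $B_0=0$ and $B_{n_l}=C_l$. If $V_{k_i}=1-v$, then $B_i=B_{i-1}$. If $V_{k_i}=v$, then $B_i-B_{i-1}=w_{k_i}$. Hence, for every exposure sequence,
$$
\sum_{k:L_k=l}\I(V_k=v)\,w_k=C_l.
$$
Each $\I(V_k=v)w_k$ is a bounded function of $H_k$. By \eqref{EQ: obs},
$$
E[G_v]=E\Big[\sum_{k=1}^t\I(V_k=v)\,w_k\,\mu_v(U,L_k)\Big]=E\Big[\sum_lC_l\,\mu_v(U,l)\Big].
$$
Since $G_v=0$ for non-cases, \eqref{EQ: cases} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{PROP: main}}

\begin{proof}
Lemma \ref{LEM: gamma} identifies $\gamma$. Under Assumption \ref{ASS: either} (ii), Lemma \ref{LEM: weights} gives $E_c[G_0]>0$ and $E_c[G_1]=\rho E_c[G_0]$, which identifies $\rho$. If $\rho=0$, Assumption \ref{ASS: rates} gives $E[Y_j^{(1)}]=0$ for all $j\le m$, so $CRR_m=0$. We exclude this case from now on.

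Fix $v$. Write $\xi=\xi^v$, and let $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_j=\mu_v(U,L_j)$.

\emph{Step 1: the mean in the trial.} Arm $v$ has exposure $v$ on each of the days $1,\dots,m$. In model (a), Assumption \ref{ASS: rates} therefore gives $\sum_{j\le m}E[Y_j^{(v)}]=E[F(\theta)]$. In model (b), the chain rule gives
$$
P(\ov Y_m^{(v)}=y\mid U,\ov L_t)=\prod_{j=1}^m\{\gamma_j(y)\theta_j\}^{y_j}\{1-\gamma_j(y)\theta_j\}^{1-y_j},
$$
so $E[\varphi(\ov Y_m^{(v)})]=E[F(\theta)]$ for every $\varphi$.

\emph{Step 2: a common form for the substitutes.} Under Assumption \ref{ASS: either} (i), let $\tau_j=\tau_j^v$ and $Y_k^*=\widetilde Y_k$. Under Assumption \ref{ASS: either} (ii), let $\tau_j=j$ and $Y_k^*=\rho^{v-V_k}\widetilde Y_k$. In both cases $\tau_j\le t$ almost surely, $\xi_j=Y^*_{\tau_j}$, and $\I(\tau_j=k)$ is a function of $H_k$. Moreover,
\begin{equation}\label{EQ: mart}
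E\big[\I(\tau_j=k)\,(Y_k^*-\theta_j)\mid U,H_k\big]=0.
\end{equation}
Under (i), this follows from \eqref{EQ: obs}, because $\tau_j=k$ implies $V_k=v$ and $L_k=L_j$. Under (ii), it follows from \eqref{EQ: obs} and the identity $\rho^{v-V_j}\mu_{V_j}=\mu_v$.

\emph{Step 3: substitution preserves the mean.} We show that $E[F(\xi)]=E[F(\theta)]$. In model (a),
$$
F(\xi)-F(\theta)=\sum_{j=1}^m\sum_{k=1}^t\gamma(Z_j)\,\I(\tau_j=k)\,(Y_k^*-\theta_j).
$$
Here $\gamma(Z_j)$ is a bounded function of $\ov L_t$, and hence of every $H_k$. Each term has mean zero by \eqref{EQ: mart}.

In model (b), the days $\tau_1,\dots,\tau_m$ are distinct. This is clear under (ii). Under (i), take $i<j$. Either $L_i\ne L_j$, and the two days lie in different strata, or $L_i=L_j$ and $r_i<r_j$. For $k=0,\dots,t$, define the vector $X^{k}$ by
$$
X_j^{k}=\begin{cases}\xi_j&\text{if }\tau_j\le k,\\ \theta_j&\text{if }\tau_j>k.\end{cases}
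$$
Then $X^0=\theta$ and $X^t=\xi$. The vectors $X^{k-1}$ and $X^k$ differ in at most one coordinate. Since $F$ is affine in each coordinate, we have the exact identity
$$
F(X^k)-F(X^{k-1})=\sum_{j=1}^m\frac{\partial F}{\partial x_j}(X^{k-1})\;\I(\tau_j=k)\,(Y_k^*-\theta_j).
$$
In model (b), $H_k$ contains $\ov Y_{k-1}$. Thus $X^{k-1}$ and the coefficients of $F$ are bounded functions of $(U,H_k)$, and so are the partial derivatives. By \eqref{EQ: mart}, the right-hand side has mean zero. Summing over $k=1,\dots,t$ proves the claim.

\emph{Step 4: restriction to cases.} A non-case has $\xi=0$. In model (a), $F(0)=0$, and in model (b), $F(0)=\varphi(0,\dots,0)=0$. By \eqref{EQ: cases} and Step 3,
$$
E[F(\theta)]=E[F(\xi)]=p\,E_c[F(\xi)].
$$
With Step 1, this proves the last statement of the proposition. Taking the ratio of the two arms cancels $p$ and gives \eqref{EQ: main}.
\end{proof}

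\subsection{Proof of Corollary \ref{COR: dose}}

\begin{proof}
Everyone has $m$ exposed days and $t-m\geq m$ unexposed days, so Assumption \ref{ASS: either} (i) holds.

Because $d\le t-2$, every state that can occur on day $t$ can also occur on day $t-1$. Hence each $z\in\cZ$ is the state on some day $k\le t-1$ after some outcome history. Extend this history by $Y_k=0$ and $Y_{k+1}=1$, and let the dose be given on day $j=\min(k,t-m+1)$. As $m\geq2$ and $k\le t-1$, we have $k-m+2\le j\le k$, so day $k$ is locked. This combination has positive probability.

There is therefore an arrow from $z$ to the state obtained by advancing the day, up to $t-1$, and shifting a zero into the list of recent outcomes. Repeating this step leads to $z^*=(t-1,0,\dots,0)$. Thus Assumption \ref{ASS: conn} holds, and Proposition \ref{PROP: main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{PROP: limits}}

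\begin{proof}
In all three constructions, let $\varepsilon_1,\dots,\varepsilon_t$ be independent uniform variables on $(0,1)$, independent of $U$. Define the potential outcomes recursively by
$$
Y_k^{\ov a_k}=\I\{\varepsilon_k\le\gamma(Z_k^{\ov a_k})\,\mu_v(U)\}.
$$
Treatment will depend only on $U$, earlier outcomes and independent randomization. Hence Assumptions \ref{ASS: rates} (b) and \ref{ASS: exch} hold, with the stated exception in part (iii). The constant $q\in(0,1/4)$ is taken small enough that all the thresholds are below one.

(i) We construct one cohort for each $g\in\{1,2\}$. The multiplier is $g$ on day $1$ and $1$ afterwards. Let $U=(B,J)$, where $B\in\{0,1\}$ has $P(B=0)=2/3$, and $J$ is independent of $B$ and uniform on $\{1,2\}$. Set
$$
\mu_B=Jq/g,\qquad \mu_{1-B}=q,\qquad A_1=B.
$$
Then $P(Y_1=1\mid U)=Jq$, so the law of $(A_1,Y_1)$ does not depend on $g$.

After $Y_1=y$ is observed, an individual with $J=g$ is selected with probability $q/P(Y_1=y\mid J=g)$, which is at most one. Nobody with $J\ne g$ is selected. Those not selected follow the treatment sequence $(B,1-B,\dots,1-B)$. Those selected follow a sequence drawn uniformly from the other non-constant sequences that start with $B$. Such sequences exist because $t\geq3$. Everyone has both exposures, and every non-constant sequence has positive probability.

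In both cohorts, $P(Y_1=y,\text{ selected}\mid B)=q/2$. After day $1$, everyone has independent daily risks equal to $q$: the selected have $\mu_0=\mu_1=q$, and the others remain at exposure $1-B$. The two observed laws are therefore equal. However,
$$
CRR_1=\frac{E[\mu_1]}{E[\mu_0]}=\frac{\frac23+\frac13\cdot\frac{3}{2g}}{\frac23\cdot\frac3{2g}+\frac13}=\frac{4g+3}{2g+6},
$$
which is $7/8$ for $g=1$ and $11/10$ for $g=2$.

(ii) Let $t=2m-1$, and vaccinate everyone on day $1$ only. Set $\gamma(0)=1$, $\gamma(1)=\kappa$, $\mu_1=q$ and $\mu_0=(U+1)q$, where $U\in\{0,\dots,m\}$. Day $1$ is locked and $P(Y_1=Y_2=1)>0$, so there is an arrow $0\to1$ and Assumption \ref{ASS: conn} holds.

Let $P(U=i)=2^{1-m}\binom mi$ on the even $i$ in the first cohort, and on the odd $i$ in the second. For a polynomial $f$, the values of $E[f(U)]$ in the two cohorts differ by
$$
2^{1-m}\sum_{i=0}^m(-1)^i\binom mi f(i).
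$$
This is a nonzero multiple of the $m$-th finite difference of $f$. It is zero if $f$ has degree less than $m$, and nonzero if $f$ has degree $m$.

There are $m-1$ unexposed days, so the probability of any observed sequence given $U$ is a polynomial in $U$ of degree at most $m-1$. The observed laws therefore agree. In arm $0$, the risks $e_k=E[Y_k^{(0)}\mid U]$ satisfy $e_1=\mu_0$ and $e_k=\mu_0\{1+(\kappa-1)e_{k-1}\}$. As $\kappa\ne1$, the sum $e_1+\dots+e_m$ has degree exactly $m$. Thus the denominators of the $CRR_m$ differ, while the numerators are equal and positive.

(iii) Let $t=4$ and $\gamma(0)=1$, and vaccinate everyone on day $2$ only. Everyone then has two days of each exposure. Half of the cohort has $\mu_0=\mu_1=q$ and $\gamma(1)=1$, which produces all four arrows on $\{0,1\}$. The other half has $\mu_0=q$, $\mu_1=0$ and $\gamma(1)=\kappa$. Its members have no events on days $2$ and $3$, and independent risks $q$ on days $1$ and $4$, whatever the value of $\kappa$. Their expected count in arm $0$ is $2q+(\kappa-1)q^2$, and in arm $1$ it is zero. Taking $\kappa=1$ and $\kappa=2$ gives the two cohorts.
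\end{proof}

\subsection{Proof of Propositions \ref{PROP: est} and \ref{PROP: test}}

\begin{proof}
Regard $b=1/\gamma$ and, where it is used, $\rho$ as parameters. For a single case, $G_v$ is linear in $b$. Also, $F(\xi^v)$ is a polynomial in the quantities $b(z)$, $1/b(z)$, $\rho$ and $1/\rho$, of degree at most $3m$. The coefficients of these expressions are observed statistics.

Let $W$ be the finite-dimensional vector containing these coefficients and the statistics whose means define $N(z)$ and $N(z,z')$. Each coordinate is bounded in absolute value by a constant times $1+S_t$. Hence $W$ has a finite covariance matrix $\Sigma$ among the cases, and its sample mean $\widehat W$ satisfies the central limit theorem.

By Cramer's rule, $\widehat{CRR}_m=\Psi(\widehat W)$, where $\Psi$ is a composition of rational functions. The denominators that occur are the determinant of the system in Lemma \ref{LEM: gamma}, the values $b(z)$, the mean of $F(\xi^0)$ and, under Assumption \ref{ASS: either} (ii), the mean of $G_0$ and the value $\rho$. None is zero at $E_c[W]$, by Lemma \ref{LEM: gamma} and the proof of Proposition \ref{PROP: main}. Thus $\Psi$ is continuously differentiable near $E_c[W]$, and $\Psi(E_c[W])=CRR_m$.

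The delta method gives a centred normal limit with variance $\nabla\Psi^{\top}\Sigma\,\nabla\Psi$, where the gradient is taken at $E_c[W]$. Substituting $\widehat W$ and the sample covariance of $W$ gives a consistent variance estimator, by the law of large numbers and continuity. This proves Proposition \ref{PROP: est}.

The same argument applies to $\widehat\Delta$, for which the only denominator is the determinant. Its limit $E_c[G_1-G_0]$ is zero under \eqref{EQ: null}, by Lemma \ref{LEM: weights}. Slutsky's theorem then gives Proposition \ref{PROP: test}.
\end{proof}

\end{document}
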